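# Robust and Adaptive Planning under Arbitrary Priors with Optimal Simulation Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that distrusts its prior can maximize a risk metric, such as CVaR, of its expected return across models. The RAMCP algorithm of Sharma, Harrison, Tsao and Pavone does this for a finite list of models, with an asymptotic guarantee. We determine the simulation cost of the problem for arbitrary priors, when the planner can only draw models and run episodes in them. On a search tree with $X$ leaves, $\tilde O(X/(\alpha\varepsilon^2))$ rollouts suffice to find an $\varepsilon$-optimal policy for $\mathrm{CVaR}_\alpha$, and $\Omega(X/(\alpha\varepsilon^2))$ are necessary in the worst case. At any fixed risk level, robust planning therefore costs as much as risk-neutral planning, up to logarithms. The standard particle approach needs order $X/\varepsilon^4$ rollouts for its guarantee. Our algorithm runs in time polynomial in $X$, $1/\alpha$ and $1/\varepsilon$. It needs no likelihoods or smoothness, and it extends to spectral risk metrics.

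## 1 Introduction

A treatment policy is usually designed for a population of patients and then applied to one of them. Bayes-adaptive planning lets the policy learn about that patient as it acts, but it trusts the assumed population. Sharma et al. (2019) weakened this trust by letting an adversary reweight the prior. Their algorithm, RAMCP, solves the resulting game on a single search tree.

RAMCP has two limitations, both raised by its authors. The prior must be a finite list, and every iteration simulates every action sequence in every model. They asked whether sampling could handle continuous priors, and whether selective search could make robustness cheap.

The obstacle is that the objective contains two expectations separated by a kink. Representing the prior can take order $X/\varepsilon^2$ sampled models. Deciding whether one of them belongs to the worst $\alpha$ fraction can take order $1/\varepsilon^2$ rollouts, and the answer changes with the policy. A risk-neutral planner never makes this decision, so it can use one rollout per model.

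**Contributions.** We make three contributions. First, we give Margin-Thinned Planning (MTP), which solves the robust problem for any prior using polylogarithmically many rollouts per sampled model on average. Second, we extend the guarantee to mixtures of CVaRs and to spectral metrics. Third, we prove a lower bound that matches in $X$, $\alpha$ and $\varepsilon$ at once. The worst-case price of robustness to the prior is thus a factor $1/\alpha$, up to logarithms.

## 2 Background

A model $\theta$ specifies a finite-horizon MDP with a fixed initial state and total return $J\in[0,1]$. It is drawn once from a prior and is hidden from the agent. Policies may be randomized and may depend on the whole history.

**Histories and Plans.** The possible histories form a known finite tree. A *leaf* $z$ is a history up to and including the last action, and $X$ is the number of leaves. The *plan* $p$ of a policy assigns to each leaf the product $p_z$ of the action probabilities along it. Plans form a polytope, and a policy is easily recovered from its plan (von Stengel 1996).

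Let $P_\theta(z)$ be the product of the transition probabilities along $z$, and let $R_\theta(z)$ be the mean return given $z$. Then
$$\sum_z P_\theta(z)p_z=1,\qquad V_\theta(p):=\mathbb E[J\mid\theta,p]=\sum_zP_\theta(z)R_\theta(z)p_z .$$

The *balanced plan* $q$ chooses each action with probability proportional to the number of leaves below it (Farina, Kroer, and Sandholm 2020). Induction on the tree gives $\sum_z p_z/q_z=X$ for every plan $p$. In particular, $q_z\ge1/X$.

**Risk over Models.** Write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. For a random variable $V\in[0,1]$,
$$\mathrm{CVaR}_\beta(V)=\max_c\ \{c-\mathbb E(V-c)_-/\beta\},$$
with a maximizer in $[0,1]$ (Rockafellar and Uryasev 2000). This is the least mean of $V$ over reweightings of the prior with density at most $1/\beta$. We consider
$$\rho=\sum_{j=1}^m w_j\,\mathrm{CVaR}_{\beta_j},\qquad \frac1\alpha:=\sum_{j=1}^m\frac{w_j}{\beta_j},\tag{1}$$
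where $w$ is a probability vector and $\beta_j\in(0,1]$. The case $m=1$ is $\mathrm{CVaR}_\alpha$.

## 3 Problem Statement

The planner may draw a model from the prior, receiving only a handle to it. It may also perform a *rollout*: it runs any policy for one episode in any model already drawn, and observes the history and the return. Nothing else is known about the prior.

A plan is $\varepsilon$-optimal if it maximizes $\rho(V_\theta(p))$ to within $\varepsilon\le1$. As in Sharma et al. (2019), the risk is taken over $\theta$ only. We want an $\varepsilon$-optimal plan, with probability at least $0.9$, from as few rollouts as possible.

Throughout, $d=X+m$ and $L=\ln(100d/(\alpha\varepsilon))$. The notation $\tilde O$ hides powers of $L$, and $C$ denotes a sufficiently large absolute constant.

## 4 Approach

### Reformulation in Terms of Margins

We optimize the plan together with thresholds $c\in[-2,1]^m$. Write $x=((p_z/q_z)_z,c)\in\mathbb R^d$. These points form a convex set $\mathcal X$ on which $\|x\|_1\le 2d$.

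Draw $M=\lceil CdL^{17}/(\alpha\varepsilon^2)\rceil$ independent *particles* $(\theta_i,j_i)$. Here $\theta_i$ comes from the prior and, independently, $j_i=j$ with probability $\alpha w_j/\beta_j$. The *margin* of particle $i$ is
$$y_i(x)=V_{\theta_i}(p)-c_{j_i}=A_i\cdot x\in[-1,3].$$
The vector $A_i$ is unknown. A rollout of $q$ that ends at leaf $z$ gives the unbiased estimate $J\mathbf 1_z-\mathbf 1_{j_i}$ of $A_i$, which has Euclidean norm at most 2.

Write $\langle f\rangle=\frac1M\sum_i f_i$. It suffices to minimize
$$F(x)=-w\cdot c+\langle y(x)_-\rangle/\alpha .$$
Let $F^*\in[-1,0]$ be the minimum on $\mathcal X$, and put $\operatorname{gap}(x)=F(x)-F^*$.

### Deciding Which Models to Simulate

A particle with margin of size $s$ takes about $s^{-2}$ rollouts to classify, but its loss is only of order $s$. If we keep it with probability $s^2$ and reweight it, both its expected cost and its variance are bounded. This suffices to evaluate one policy. Optimization requires three more ideas.

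First, margins change with the policy. We maintain an *anchor* $x_a$ and slacks $s_i\ge|y_i(x_a)|$ that are large enough, on average, for every near-optimal point. A small concave bonus for large margins preserves this property as the accuracy improves.

Second, an optimizer can overfit the kept particles. We maintain a matrix $G$ and keep particle $i$ with probability about $s_i(s_i+\ell_i)$, where $\ell_i=\|A_i\|_{G^{-1}}$ is its *leverage*. Here $\|u\|_G^2=u^\top Gu$.

Third, we can afford to learn a kept particle's margin only to within a small fraction of $s_i$, which may far exceed $\varepsilon$. We arrange for this error to move only the kink of the loss. A short step toward the anchor then removes it.

## 5 MTP Outline

### Algorithm Overview

MTP works in rounds with a shrinking accuracy scale $\Delta$. Set
$$\tau=\frac1{1000L},\qquad \Gamma=\frac{33}{\tau^2},\qquad \lambda=\frac{\Delta}{2000L\Gamma},\qquad\kappa=\frac{\lambda}{2000K\Delta},$$
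where $K=O(L^2)$ is the number of rounds of Algorithm 1. Note that $\lambda=\Theta(\Delta/L^3)$ and that $\kappa$ is the same in every round.

The slacks are $s=s^++s^-$, where $s^\pm\ge0$ and $s^+-s^-=y(x_a)$. They are defined through the margins at earlier points and are never computed exactly. Define
$$g(r)=\int_0^r(1+t)^{-1/L}dt,\qquad \chi(y)=\begin{cases}1&y\ge0\\1/\alpha&y<0,\end{cases}$$
$$\phi_i(y)=y_-/\alpha-\lambda\,\chi(y)\,g(|y|/s_i).$$
Let $\hat\phi_i$ be the same function with $s_i$ replaced by its estimate $\hat s_i$ from Algorithm 2.

**Algorithm 1: MTP**

1. Draw the particles. Let $x_0$ have plan $q$ and all thresholds $-1$. Set $x_a=x_0$, $s^+=y(x_0)$, $s^-=0$, $G=I$ and $\Delta=2$.
2. While $\Delta>\varepsilon/2$:
   - (a) Run Thin, and then $\tilde x\gets$ Solve.
   - (b) For each kept particle, average $\lceil CL/\hat s_i^2\rceil$ fresh estimates of $A_i$ to get $\hat A_i$. Set $G\gets G+100d\sum_i\omega_i\hat A_i\hat A_i^\top/\nu_i$.
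   - (c) Update
$$\begin{aligned}x_a&\gets(1-\tau)x_a+\tau\big[(1-\tfrac\Delta8)\tilde x+\tfrac\Delta8x_0\big],\\ s^\pm&\gets(1-\tau)s^\pm+\tau\big[(1-\tfrac\Delta8)y(\tilde x)_\pm+\tfrac\Delta8y(x_0)_\pm\big],\\ \Delta&\gets(1-\tau/2)\Delta .\end{aligned}$$
3. Return the plan of $x_a$.

If a round keeps no particle or would exceed a fixed budget of $\tilde O(M)$ rollouts, MTP stops and returns any plan.

**Algorithm 2: Thin**

For each particle $i$, draw $U_i$ uniformly from $[0,1]$. For $\delta=1,\frac12,\frac14,\dots$:

1. Estimate $s_i^+$, $s_i^-$ and $\ell_i$ to within $\delta$, using $\tilde O(\delta^{-2})$ rollouts.
2. Let $\hat s_i$ be the sum of the first two estimates plus $2\delta$. Let $\hat\ell_i$ be the third plus $\delta$.
3. If $U_i>\hat s_i(\hat s_i+\hat\ell_i)$, discard $i$ and stop. Otherwise, if $\delta\le\kappa\hat s_i$, keep $i$ and stop.

For a kept particle, let $\nu_i$ be the minimum of 1 and the products tested in step 3, and put $\omega_i=1/(M\nu_i)$. Let $\sigma_i=+1$ if the last estimate of $s_i^+$ exceeds that of $s_i^-$, and $\sigma_i=-1$ otherwise. Discarded particles have $\omega_i=0$.

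**Algorithm 3: Solve** (indices range over kept particles)

Put $\eta=\kappa\Delta$, $e_i=\kappa\hat s_i/8$, $n_i=256\ln(1/(\alpha\eta))/e_i^2$, and
$$T=\Big\lceil2\sum_i n_i+\frac{CdL}{\alpha\eta^2}\Big\rceil,\qquad\mu_i=\frac{\omega_i}{2\sum_k\omega_k}+\frac{n_i}{2\sum_k n_k}.$$
Let $\zeta_i^0=0$ if $\sigma_i=+1$, and $\zeta_i^0=1/\alpha$ otherwise. Initialize $W_i=\alpha\eta$.

Plans $p_t$ are chosen by follow-the-regularized-leader with regularizer $-\sum_z\ln p_z$. Thresholds $c_t$ are chosen by projected gradient descent. Both use step size $\alpha\eta/8$, and together they define $x_t$. For $t=1,\dots,T$:

1. For every $i$, set $\zeta_i=\zeta_i^0+\frac{\sigma_i}{\alpha}\frac{W_i}{1+W_i}$, and let $\xi_i$ minimize $\hat\phi_i(\xi)+\zeta_i\xi$ on $[-1,3]$.
2. Draw $i\sim\mu$ and roll out $p_t$ in $\theta_i$, observing $z$ and $J$. Put $Y_t=\omega_i\zeta_i/\mu_i$.
3. Set $W_i\gets W_i\big(1+\frac{e_i}{64}\sigma_i(\xi_i-J+c_{t,j_i})\big)$.
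4. Give the two learners the losses $p\mapsto Y_t(1-J)p_z/p_{t,z}$ and $c\mapsto Y_tc_{j_i}-w\cdot c$.

Return $\tilde x=(1-\kappa)\bar x+\kappa x_a$, where $\bar x$ is the average of the $x_t$.

The weights $\omega_i\zeta_i$ play the role of the adversarial belief in RAMCP. Our main result is the following.

**Theorem 1 (Simulation Cost of MTP).** *For every tree, every prior and every metric (1), MTP returns an $\varepsilon$-optimal plan with probability at least $0.9$. It uses*
$$\tilde O\!\left(\frac{X+m}{\alpha\varepsilon^2}\right)$$
*model draws and rollouts. Its computation consists of $\mathrm{poly}(d,1/\alpha,1/\varepsilon)$ arithmetic operations and convex minimizations of polynomial size.*

A spectral metric is $\int_0^1\varphi(t)Q_V(t)\,dt$, where $Q_V$ is the quantile function and $\varphi$ is a nonincreasing probability density.

**Corollary 2 (Spectral Metrics).** *If $\varphi\le1/\alpha$, then $\tilde O((X+\varepsilon^{-1/2})/(\alpha\varepsilon^2))$ rollouts suffice.*

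**Theorem 3 (Lower Bound).** *Let $X$ be even, $\alpha\in(0,1]$ and $\varepsilon\le1/32$. There is a tree with $X$ leaves on which any planner that is $\varepsilon$-optimal for $\mathrm{CVaR}_\alpha$ with probability $0.9$ under every prior needs a budget of $\Omega(X/(\alpha\varepsilon^2))$ rollouts. This holds even if model draws are free.*

The proofs are in the appendix.

## 6 Related Work

BAMCP (Guez, Silver, and Dayan 2013) plans with sampled models for the risk-neutral objective. RAMCP (Sharma et al. 2019) adds risk over a finite set of models. Rigter, Lacerda, and Hawes (2021) instead apply CVaR to the realized return. Risk over models also appears in batch RL (Lobo, Ghavamzadeh, and Petrik 2020) and meta-RL (Greenberg et al. 2023). These works give no rollout bound for finding a near-optimal history-dependent policy under our objective.

For linear objectives on trees, the rate $\tilde\Theta(X/\varepsilon^2)$ is known up to horizon factors (Bai et al. 2022; Fiegel et al. 2023). Against $M$ distributions, no-regret methods add a cost of order $M/\varepsilon^2$ (Haghtalab, Jordan, and Zhao 2022; Soma, Gatmiry, and Jegelka 2022). Applied to sampled models at fixed $\alpha$, they give $\tilde O(X/\varepsilon^2+h/\varepsilon^4)$. Here $h$ is the logarithm of the number of deterministic plans, which can be of order $X$.

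Our objective is a nonsmooth convex case of conditional stochastic optimization. The general bounds there scale as $\varepsilon^{-4}$, even with sampled gradients (Hu, Chen, and He 2020; Hu et al. 2020). Multilevel gradient methods reach $\varepsilon^{-2}$ when the outer function is smooth (Hu, Chen, and He 2021), which excludes CVaR.

Allocating inner samples by margin is due to Broadie, Du, and Moallemi (2011). Giles and Haji-Ali (2019) use it to *evaluate* nested risk at nearly the rate $\varepsilon^{-2}$. Such an evaluator could drive a derivative-free optimizer, at the cost of a higher power of $X$. To our knowledge, no earlier method has the optimal dependence on both $X$ and $\varepsilon$.

Several components of MTP are borrowed. The update of $G$ is a noisy form of the Lewis weight iteration of Cohen and Peng (2015), and the covering argument follows Bourgain, Lindenstrauss, and Milman (1989). The anchor update is modeled on interior-point path following. The update of $W_i$ is the Prod rule with a default expert (Even-Dar et al. 2008; Sani, Neu, and Lazaric 2014). The plan learner is the usual log-barrier bandit method (see Wei and Luo 2018).

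## 7 Discussion & Conclusions

Robustness to the prior needs neither a finite model list nor a slower Monte Carlo rate. Up to logarithms, it multiplies the worst-case simulation cost by $1/\alpha$.

The result has limits. The tree can be exponential in the horizon, as it is for RAMCP. The lower bound is worst-case over trees, so structured problems may be easier. The logarithmic factors are large, and we have not tested MTP experimentally. We do not analyze UCT or cover all coherent metrics. We also do not know whether the term $\varepsilon^{-1/2}$ in Corollary 2 is necessary.

## Appendix A: Proof of Theorem 1

Besides the scalar Bernstein inequality and Hoeffding's inequality for bounded Euclidean vectors, we use two published results.

*Matrix Bernstein (Tropp 2012).* Let $Z_i$ be independent positive semidefinite $d\times d$ matrices with $\|Z_i\|\le a$ and $\sum_i\mathbb EZ_i\preceq I$. Then $\|\sum_i(Z_i-\mathbb EZ_i)\|\le1/2$ except with probability $2d\exp(-1/(Ca))$.

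*Dual Sudakov (Pajor and Tomczak-Jaegermann 1986).* Let $\|\cdot\|_*$ be a norm and $\gamma\sim\mathcal N(0,G^{-1})$. A $G$-ball of radius $r$ can be covered by $\exp(C(r\,\mathbb E\|\gamma\|_*/t)^2)$ balls of $\|\cdot\|_*$-radius $t$.

### A.1 Particles and Invariants

**Lemma 4 (Particles Suffice).** *With probability at least $0.99$, every $x\in\mathcal X$ with $\operatorname{gap}(x)\le\varepsilon/2$ has an $\varepsilon$-optimal plan.*

*Proof.* Let $\hat f(x)=\langle y(x)_-\rangle/\alpha$ and $f=\mathbb E\hat f$. The function $F_\infty=-w\cdot c+f$ has minimum $-\rho(V_\theta(p))$ over $c$.

Each $y_i(x)_-/\alpha$ lies in $[0,1/\alpha]$, has variance at most $f(x)/\alpha$, and is $(2/\alpha)$-Lipschitz in $\|\cdot\|_\infty$. Bernstein's inequality on an $(\alpha\varepsilon/C)$-net of size $\exp(O(dL))$ gives $|\hat f-f|\le\varepsilon(1+f)/20$ on all of $\mathcal X$, with the stated probability.

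At a minimizer of $F_\infty$ we have $f\le1$. If $\operatorname{gap}(x)\le\varepsilon/2$, then $\hat f(x)\le3/2$, so $f(x)\le2$. Hence $F_\infty(x)\le\min F_\infty+\varepsilon/2+\varepsilon/4$. ∎

From now on the particles are fixed. For a point $x$, write $r_i=|y_i(x)|/s_i$ and $\chi_i=\chi(y_i(x))$, and define
$$N(x)=\langle\chi r\rangle,\qquad B(x)=\langle\chi g(r)\rangle,$$
$$\Phi(x)=\operatorname{gap}(x)-\lambda B(x)=-w\cdot c-F^*+\langle\phi(y(x))\rangle .$$
Let $\Phi^*=\min_{\mathcal X}\Phi$ and $\mathcal K=\{x\in\mathcal X:\operatorname{gap}(x)\le\Delta\}$.

Let $\|u\|_*$ be the maximum of $\|u\|_\infty$ and all ratios $|A_i\cdot u|/(s_i+\ell_i)$, using the slacks and leverages of the current round and of every earlier round. We maintain four invariants.

- **(I1)** $\Delta/8\le s_i\le3$ for all $i$, and $-w\cdot c_a-F^*+\langle s^-\rangle/\alpha\le\Delta$.
- **(I2)** $\Phi^*\ge-\lambda\Gamma$.
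- **(I3)** $\langle\ell/s\rangle\le2$.
- **(I4)** $\|u\|_G^2\le D\|u\|_*$ for all $u\in\mathcal K-\mathcal K$.

Here $c_a$ denotes the anchor's thresholds. The number $D$ starts at $4d$ and will remain $O(dL^5)$.

Initially $s\in[1,2]$ and $\ell\le2$, which gives (I1) and (I3). Also $B\le4+\operatorname{gap}$, which gives (I2). Finally, $\|u\|_2^2\le\|u\|_1\|u\|_\infty$ gives (I4).

We record some consequences of the invariants. Since $y(x_a)_-\le s^-$, the anchor lies in $\mathcal K$. Since $\Delta\ge\varepsilon/4$, every $r_i$ is at most $96/\varepsilon$. On that range,
$$\tfrac13\le g'\le1,\qquad -g''(r)\ge\frac1{3L(1+r)}.$$
Thus $N/3\le B\le N$, and (I2) gives
$$N(x)\le Q:=4\Delta/\lambda=O(L^3)\quad\text{on }\mathcal K.\tag{2}$$

Each $\phi_i$ is convex on either side of 0. Because $\lambda/s_i\le1/2$, its left derivative at 0 is at most $-1/2$ and its right derivative is at least $-1/2$. So $\phi_i$ is convex on $\mathbb R$. Its slopes lie in $[-1/\alpha,0]$, and $|\phi_i(y)|\le\chi(y)|y|$. The same holds for $\hat\phi_i$ whenever $\hat s_i\ge s_i$.

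Raising a negative threshold to 0 does not increase $F$. Therefore $F\ge F^*$ even for thresholds below $-2$. Lowering all thresholds by $t=\Delta/8$ shows that $\langle\min(y_-,t)\rangle/\alpha\le t+\operatorname{gap}(x)$. Hence, for any slacks that are at least $\Delta/8$,
$$\langle\chi\min(r,1)\rangle\le2+8\operatorname{gap}(x)/\Delta.\tag{3}$$
Apply the same shift at the anchor, where $(y+t)_-\le(s^--t)_+$. With (I1), this gives
$$\langle s^-/s\rangle\le9\alpha.\tag{4}$$

### A.2 Moving the Anchor

**Lemma 5 (Anchor Update).** *Suppose (I1) and (I2) hold, and $\tilde x\in\mathcal X$ satisfies $\Phi(\tilde x)\le\Phi^*+\lambda$. Then $\operatorname{gap}(\tilde x)\le\Delta/4$, and step (c) preserves (I1) and (I2).*

*Proof.* For a particle with slack $s$, say that a margin $y$ *dominates* $y'$ if $|y|\ge8s$ and $y'\operatorname{sign}(y)\le|y|/8$. For convex $\phi$,
$$\phi(y)+\phi(y')-2\phi\big(\tfrac{y+y'}2\big)=\int\operatorname{dist}(t,\{y,y'\})\,\phi''(dt),$$
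where the integral runs between $y$ and $y'$.

Suppose $y$ dominates $y'$, and restrict to $t/y\in[\frac14,\frac12]$. There the distance is at least $|y|/8$, and $\phi''\ge\lambda\chi(y)/(3Ls|y|)$. So the integral is at least $\lambda\chi r/(100L)$.

Let $N(x\mid x')$ be the part of $N(x)$ from particles where $y_i(x)$ dominates $y_i(x')$. Averaging over particles gives
$$\Phi(x)+\Phi(x')-2\Phi^*\ge\frac{\lambda N(x\mid x')}{100L}.\tag{5}$$

*The gap.* Let $x^*$ minimize $F$. Then $\Phi^*\le\Phi(x^*)\le0$, and (I2) gives $N(x^*)\le3\Gamma$. By (5), $N(\tilde x\mid x^*)\le200L\Gamma$.

For each remaining particle, either $|y_i(\tilde x)|<8s_i$, or $y_i(x^*)$ has the same sign as $y_i(\tilde x)$ and at least an eighth of its size. Using (3),
$$N(\tilde x)\le200L\Gamma+24\Gamma+16+64\operatorname{gap}(\tilde x)/\Delta .$$
Now $\operatorname{gap}(\tilde x)\le\lambda N(\tilde x)+\lambda$ and $64\lambda/\Delta\le1/2$. Hence $\operatorname{gap}(\tilde x)\le500L\lambda\Gamma=\Delta/4$.

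*Invariant (I1).* Since $y(x_0)\in[1,2]$, the new slacks lie in $[\Delta/8,3]$. Since $\operatorname{gap}(x_0)\le2$, the last expression in (I1) becomes at most
$$(1-\tau)\Delta+\tau(\Delta/4+\Delta/4)=(1-\tau/2)\Delta.$$

*Invariant (I2).* Fix $x$, and use primes for quantities computed with the new slacks. We have $s'\ge(1-\tau)s+\frac\tau2|y(\tilde x)|$.

Let $B_0$ be the part of $B(x)$ from particles where $y_i(x)$ dominates $y_i(\tilde x)$. On these particles, $g(r')\le(1+2\tau)g(r)$ by concavity. On the others, $r'\le16/\tau$. By (3),
$$B'(x)\le(1+2\tau)B_0+\tfrac{16}\tau\big(2+8\operatorname{gap}(x)/\Delta\big).$$
Since $B_0\le\min\{B(x),N(x\mid\tilde x)\}$, inequality (5) gives
$$(1+10\tau)\lambda B_0\le\operatorname{gap}(x)+\lambda\Gamma+\lambda .$$
Our parameters satisfy $\frac{1+2\tau}{1+10\tau}\le1-7\tau$, $1+32/\tau\le\tau\Gamma$ and $128\lambda/(\tau\Delta)\le\tau$. Therefore $B'(x)\le\Gamma+\operatorname{gap}(x)/\lambda$. As $\lambda$ decreases, this implies the new (I2). ∎

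### A.3 Thinning

Assume the invariants hold at the start of a round. Call an event *likely* if it has conditional probability at least $1-1/(100K)$.

Each $s_i^\pm$ is a convex combination of positive or negative parts of at most $K+1$ margins at known points. Also, $G\succeq I$, so a Euclidean estimate of $A_i$ estimates $\ell_i$ at least as accurately. Thus $\tilde O(\delta^{-2})$ rollouts suffice for step 1 of Thin, with failure probability $\exp(-CL)$.

For the analysis, draw the estimates in advance for all particles and all dyadic $\delta\ge\kappa\Delta/16$. It is likely that all are accurate. We condition on accurate values.

This defines $\hat s_i$, $\sigma_i$ and $\nu_i$ for every particle, by running Thin as if $U_i=0$. Particles are then kept independently with probabilities $\nu_i$.

At precision $\delta$ we have $\hat s_i\in[s_i,s_i+4\delta]$ and $\hat\ell_i\in[\ell_i,\ell_i+2\delta]$. The final precision lies between $\kappa s_i/2$ and $2\kappa s_i$. Using $s_i\le3$ and $\ell_i\le2$, we get
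$$(1-4\kappa)\hat s_i\le s_i\le\hat s_i,\qquad s_i^{\sigma_i}\ge\frac{\hat s_i}8,\qquad \frac1{15}\le\frac{\nu_i}{s_i(s_i+\ell_i)}\le5.\tag{6}$$

**Lemma 6 (Cost of a Round).** *It is likely that the round uses $\tilde O(M)$ rollouts.*

*Proof.* Particle $i$ continues beyond precision $\delta$ only if $\delta>\kappa s_i$. It then does so with probability $O((s_i+\delta)(s_i+\ell_i+\delta))$, at cost $\tilde O(\delta^{-2})$. Its expected cost in Thin is therefore $\tilde O(1+\ell_i/s_i)$.

A kept particle adds $\tilde O(s_i^{-2})$ rollouts to Solve and step (b). By (6), this has the same expected bound. The remaining term in $T$ is $\tilde O(M)$. Apply (I3) and Markov's inequality. ∎

Define
$$\hat\Phi(x)=-w\cdot c-F^*+\sum_i\omega_i\hat\phi_i(y_i(x)),\qquad \hat U=-w\cdot c_a-F^*+\sum_i\omega_is_i^-/\alpha .$$

**Lemma 7 (Uniform Accuracy).** *It is likely that $|\hat\Phi-\Phi|\le\lambda/10$ on $\mathcal K$, $\hat U\le2\Delta$, and $\sum_i\omega_i\in[\frac12,2]$.*

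*Proof.* Suppose a fixed vector $f$ satisfies $|f_i|\le t(s_i+\ell_i)/\alpha$ and $\langle|f|/s\rangle\le2Q$. By (6), the terms $\omega_if_i$ have size $O(t/(\alpha M\Delta))$ and total variance $O(tQ/(\alpha M))$. Bernstein's inequality shows that, except with probability $2\exp(-v)$,
$$\Big|\sum_i\omega_if_i-\langle f\rangle\Big|=O\Big(\sqrt{\frac{tvQ}{\alpha M}}+\frac{tv}{\alpha M\Delta}\Big).\tag{7}$$

We next cover $\mathcal K$. Since $G$ only increases, each linear functional defining $\|\cdot\|_*$ has $G^{-1}$-norm at most 1. There are at most $d+KM$ of them. Hence $\|u\|_*\le\|u\|_G$ and $\mathbb E\|\gamma\|_*=O(\sqrt L)$ for $\gamma\sim\mathcal N(0,G^{-1})$. By (I4), $\mathcal K$ has $\|\cdot\|_*$-diameter at most $D$.

Again by (I4), a subset of $\mathcal K$ of diameter $t$ lies in a $G$-ball of radius $\sqrt{Dt}$. Dual Sudakov splits it into $\exp(O(DL/t))$ parts of diameter $t/2$. We obtain nested partitions of $\mathcal K$ whose $k$th level has $\exp(O(L2^k))$ cells of diameter at most $t_k=D2^{-k}$.

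Choose a point in each cell, with $x_a$ at the root. For a point $x$ at level $k+1$ and its parent $x'$, put
$$f_i=\hat\phi_i(y_i(x))-\hat\phi_i(y_i(x')).$$
The slope bound on $\hat\phi_i$ and (2) allow us to apply (7) with $t=t_k$. Take $v=O(L2^k)$ large enough for a union bound over the level. Then $tv=O(DL)=O(dL^6)$ at every level. The root vector $f_i=\hat\phi_i(y_i(x_a))$ satisfies the same hypotheses with $t=1$.

Within a cell of diameter $t$, the sampling error varies by $O(t/(\alpha\Delta))$ deterministically. After $O(L)$ levels this is at most $\lambda/40$. The errors from (7) sum to
$$O\Big(L\sqrt{\frac{dL^9}{\alpha M}}+\frac{dL^7}{\alpha M\Delta}\Big)\le\frac\lambda{40}$$
by the choice of $M$. By (2) and (6), replacing $\hat\phi$ with $\phi$ changes the full average by at most $4\kappa\lambda Q\le\lambda/20$. This proves the first claim.

For the other two, apply (7) with $t=1$ to $f=s^-/\alpha$, using (4), and to the constant vector $f=\Delta/8$. ∎

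On the event of Lemma 7, every $x\in\mathcal X$ satisfies
$$\hat\Phi(x)\le\min\hat\Phi+\lambda/2\quad\Longrightarrow\quad x\in\mathcal K\ \text{ and }\ \Phi(x)\le\Phi^*+\lambda.\tag{8}$$
To see this, join $x$ to a minimizer $x^\circ$ of $\Phi$, which has gap at most $\Delta/4$ by Lemma 5. By convexity, $\hat\Phi\le\hat\Phi(x^\circ)+\lambda/2$ on the segment. Any point of the segment in $\mathcal K$ therefore has $\Phi\le\Phi^*+\lambda$, and hence gap at most $\Delta/4$. By continuity the segment never leaves $\mathcal K$.

In particular, $\min\hat\Phi\ge\Phi^*-\lambda/10\ge-\Delta$.

### A.4 Solving the Thinned Game

**Lemma 8 (Accuracy of Solve).** *Condition on a thinning that satisfies the conclusions of Lemma 7. Then $\mathbb E\hat\Phi(\tilde x)\le\min\hat\Phi+10\eta$.*

*Proof.* Define
$$\mathcal L(x,\xi,\zeta)=-w\cdot c-F^*+\sum_i\omega_i\big[\hat\phi_i(\xi_i)+\zeta_i(\xi_i-y_i(x))\big].$$
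Let $\bar{\mathcal L}$ be the expected time average of $\mathcal L(x_t,\xi_t,\zeta_t)$. Put $Z_t=\sum_i\omega_i\zeta_{t,i}$, and let $\bar Z$ be its expected time average.

*Step 1: the agent.* The conditional mean of the two losses added together is $\mathcal L(\cdot,\xi_t,\zeta_t)$ plus a constant. Since $\omega_i/\mu_i\le4$ and $\zeta_i\in[0,1/\alpha]$, the conditional mean of $Y_t^2$ is at most $4Z_t/\alpha$.

Write $a=\alpha\eta/8$ for the step size. For nonnegative losses, the log-barrier learner has regret at most
$$\frac{X\ln(TX)}a+\frac a2\sum_tY_t^2$$
against $(1-1/T)p+q/T$. Replacing this comparator by $p$ costs at most $2/\alpha$ in expectation. Gradient descent has regret at most $9m/(2a)+a\sum_t(Y_t^2+1)$.

Each $\xi_t$ is a best response to $\zeta_t$. By the choice of $T$, every fixed $(x,\xi)$ therefore satisfies
$$\bar{\mathcal L}\le\frac1T\sum_t\mathbb E\mathcal L(x,\xi,\zeta_t)+\eta(1+\bar Z).$$

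If $x$ minimizes $\hat\Phi$ and $\xi=y(x)$, the average on the right equals $\min\hat\Phi$. If all thresholds are $-2$ and $\xi=0$, it is at most $3-2\bar Z$. Combine these two bounds with weights $1-\eta$ and $\eta$. Since $\bar Z\ge0$ and $\min\hat\Phi\ge-2$,
$$\bar{\mathcal L}\le\min\hat\Phi+6\eta.\tag{9}$$

*Step 2: the adversary.* Fix a kept particle and drop its index. Put $b=e/64$, $n'=T\mu\ge n$ and $v_t=W_t/(1+W_t)$. Let $\gamma_t=\sigma(\xi_t-y(x_t))$, with time average $\bar\gamma$.

Let $\hat\gamma_t=\sigma(\xi_t-J+c_{t,j})$ if the particle is drawn at time $t$, and 0 otherwise. Then $|\hat\gamma_t|\le4$. Its conditional mean is $\mu\gamma_t$, and its conditional second moment is at most $16\mu$.

Since $1+W_{t+1}=(1+W_t)(1+bv_t\hat\gamma_t)$,
$$b\sum_tv_t\hat\gamma_t\ge\ln(1+W_{T+1})-W_1 .$$
The inequality $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le\frac12$ shows, by iterated conditioning, that
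$$\Xi=\frac{W_1}{W_{T+1}}\exp\big(bn'(\bar\gamma-32b)\big)$$
has mean at most 1. Using $\ln(W_1\Xi)\le W_1\Xi$ and the choice of $n$,
$$\ln W_{T+1}=bn'(\bar\gamma-32b)-2\ln\tfrac1{W_1}-\ln(W_1\Xi)\ge bn'(\bar\gamma-e)-W_1\Xi .$$
Hence $\ln(1+W_{T+1})\ge bn'(\bar\gamma-e)_+-W_1\Xi$. Take expectations and use $bn'\ge4$ and $W_1=\alpha\eta$:
$$\mathbb E\,\frac1T\sum_tv_t\gamma_t\ge\mathbb E(\bar\gamma-e)_+-\frac{\alpha\eta}2.\tag{10}$$

*Step 3: the step toward the anchor.* Let $\psi(y)=\hat\phi(y)+\zeta^0y$. This function is convex, $(1/\alpha)$-Lipschitz, zero at 0, and nonincreasing in the direction $\sigma$. With $\bar y=y(\bar x)$ and $\bar\xi$ the average of the $\xi_t$, it follows that
$$\psi(\bar y+\sigma e)\le\psi(\bar\xi)+(\bar\gamma-e)_+/\alpha.$$

The particle's bracket in $\mathcal L$ at time $t$ equals $\psi(\xi_t)-\zeta^0y(x_t)+v_t\gamma_t/\alpha$. Define
$$\Psi=-w\cdot\bar c-F^*+\sum_i\omega_i\big[\psi_i(\bar y_i+\sigma_ie_i)-\zeta_i^0\bar y_i\big].$$
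Convexity, (9) and (10) give $\mathbb E\Psi\le\min\hat\Phi+7\eta$.

Now $y(x_a)=\sigma(s^\sigma-s^{-\sigma})$, so
$$y(\tilde x)=(1-\kappa)(\bar y+\sigma e)+\kappa(-\sigma s^{-\sigma})+\sigma\big[\kappa s^\sigma-(1-\kappa)e\big].$$
The last bracket is nonnegative by (6). Monotonicity, convexity and the Lipschitz bound give
$$\psi(y(\tilde x))\le(1-\kappa)\psi(\bar y+\sigma e)+\kappa s^{-\sigma}/\alpha .$$
For either sign of $\sigma$, we have $s^{-\sigma}/\alpha-\zeta^0y(x_a)=s^-/\alpha$. Therefore
$$\hat\Phi(\tilde x)\le(1-\kappa)\Psi+\kappa\hat U.$$
The claim follows from $\hat U\le2\Delta$, $\min\hat\Phi\ge-\Delta$ and $\eta=\kappa\Delta$. ∎

By Markov's inequality, the premise of (8) fails for $\tilde x$ with probability at most $20\eta/\lambda=1/(100K)$.

### A.5 Updating the Leverages

**Lemma 9 (Matrix Update).** *It is likely that the round preserves (I3), and preserves (I4) with $D$ replaced by $(1+1/K)D+O(dQ)$.*

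*Proof.* Imagine drawing $\hat A_i$ for every particle, independently of the $U_i$. The event $\mathcal E_i=\{\|\hat A_i-A_i\|_2\le s_i/10\}$ fails with probability at most $1/(200KM)$. We may therefore analyze the update with $\hat A_i$ replaced by 0 outside $\mathcal E_i$.

The increment $S$ of $G$ is then a sum of independent matrices, with mean
$$E=100d\,\big\langle\mathbb E[\hat A\hat A^\top\mathbf 1_{\mathcal E}]/\nu\big\rangle .$$
On $\mathcal E_i$ we have $\|\hat A_i\|_{G^{-1}}\le s_i+\ell_i$. By (6), each summand is at most $O(d/(M\Delta^2))\,G$.

Normalize by $E+G/K$ and apply matrix Bernstein. Except with probability $1/(200K)$, the difference $S-E$ lies between $\pm\frac12(E+G/K)$. Thus $G'=G+S$ satisfies
$$E/2\preceq G'\preceq(1+1/K)G+2E.$$

*Invariant (I3).* Let $\ell_i'$ be the new leverages. Every vector within Euclidean distance $s_i/10$ of $A_i$ has $G'^{-1}$-norm at least $\ell_i'-s_i/10$. Since $\Pr(\mathcal E_i)\ge\frac12$ and $\operatorname{tr}(G'^{-1}E)\le2d$,
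$$\big\langle(\ell'-s/10)_+^2/\nu\big\rangle\le1/25.$$
By (6) and (I3), $\langle\nu/s^2\rangle\le15$. Cauchy–Schwarz gives
$$\langle\ell'/s\rangle\le\tfrac1{10}+\sqrt{15/25}<1.$$
Step (c) lowers no slack by more than a factor of 2, so (I3) is preserved.

*Invariant (I4).* Let $u=x-x'$ with $x,x'\in\mathcal K$, and let $p,p'$ be their plans. A single-rollout estimate of $A_i\cdot u$ has variance at most
$$\sum_zq_zP_{\theta_i}(z)u_z^2\le\|u\|_\infty\sum_zP_{\theta_i}(z)(p_z+p_z')=2\|u\|_\infty .$$
Each $\hat A_i$ averages at least $s_i^{-2}$ such estimates. By (2) and (6),
$$u^\top Eu\le1500d\,\Big\langle\frac{(A\cdot u)^2+2s^2\|u\|_\infty}{s(s+\ell)}\Big\rangle\le1500d(2Q+2)\|u\|_* .$$
From one round to the next, $\mathcal K$ shrinks and $\|\cdot\|_*$ grows. This proves the claim. ∎

### A.6 Proof of Theorem 1

Each round needs five likely events: accuracy of the estimates, the conclusions of Lemmas 6, 7 and 9, and the premise of (8) for $\tilde x$. When they occur, Lemmas 5 and 9 preserve all four invariants. Over $K$ rounds, $D$ stays $O(KdQ)=O(dL^5)$, as assumed.

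Including Lemma 4, the total failure probability is at most $0.06$. At termination, (I1) gives $\operatorname{gap}(x_a)\le\varepsilon/2$, so the returned plan is $\varepsilon$-optimal. The number of rollouts is $K\cdot\tilde O(M)=\tilde O(d/(\alpha\varepsilon^2))$.

The remaining work consists of $d\times d$ linear algebra, scalar convex minimizations, and one log-barrier minimization over the plan polytope per step of Solve. ∎

## Appendix B: Proof of Corollary 2

We have $\varphi(t)\le\min(1/\alpha,1/t)$. Split $[0,1]$ at $\alpha,2\alpha,4\alpha,\dots$. On each piece, its length times the oscillation of $\varphi$ is at most 1.

Cut each piece at $O(\varepsilon^{-1/2})$ equally spaced points, and also where $\varphi$ crosses $O(\varepsilon^{-1/2})$ equally spaced values. This gives $m=O(\varepsilon^{-1/2}\log(2/\alpha))$ open cells, on each of which length times oscillation is at most $\varepsilon/4$.

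Replace $\varphi$ by its average on each cell. The oscillations of $Q_V$ over the cells sum to at most 1, so the metric changes by at most $\varepsilon/4$. The new spectrum is a nonincreasing step function bounded by $1/\alpha$. It therefore defines a metric (1) with $\sum_jw_j/\beta_j\le1/\alpha$. Apply Theorem 1 with accuracy $\varepsilon/2$. ∎

## Appendix C: Proof of Theorem 3

Let $n=X/2$. The initial state has one action and leads to one of $n$ contexts. Each context has two actions, followed by a return in $\{0,1\}$.

For $b\in\{1,2\}^n$, define a prior as follows. A model has a uniformly random context $j$, to which it always moves. Independently, it is *fragile* with probability $\alpha$. Both actions have mean return $\frac12$, except that in a fragile model the action other than $b_j$ has mean $\frac12-8\varepsilon$.

Suppose a policy takes the wrong action in context $j$ with probability $u_j$, and let $\bar u$ be the average of the $u_j$. Its $\mathrm{CVaR}_\alpha$ is $\frac12-8\varepsilon\bar u$. A planner that succeeds with probability $0.9$ therefore has
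$$\mathbb E\bar u\le0.9/8+0.1<0.22.$$

Let its budget be $T$, and draw $b$ uniformly. For each $j$, consider the planner halted, with a fixed output, just before it would observe more than $10T/n$ returns in context $j$. In any run, at most $n/10$ contexts exceed this count. So the halted planners have expected error in their own contexts below $0.32$, on average over $j$.

Fix $j$ and the other coordinates of $b$. Let $\mathbb P_1$ and $\mathbb P_2$ be the laws of the halted run for $b_j=1$ and $b_j=2$. Let $\mathbb P_0$ be its law when no model of context $j$ is fragile.

Draw the fragility flags in advance, and apply convexity of relative entropy in its second argument, followed by the chain rule. Under $\mathbb P_0$ the run is independent of the flags in context $j$. Hence, for $k=1,2$,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_k)\le\alpha\cdot\frac{10T}n\cdot\mathrm{kl}\big(\tfrac12,\tfrac12-8\varepsilon\big)\le\frac{2560\,\alpha\varepsilon^2T}{n}.$$

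If $T\le n/(128000\,\alpha\varepsilon^2)$, Pinsker's inequality puts both laws within total variation $0.1$ of $\mathbb P_0$. The expected error in context $j$, averaged over $b_j$, is then at least $0.4$. This holds for every $j$, which is a contradiction. Hence $T>X/(256000\,\alpha\varepsilon^2)$. ∎
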